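# A short convergence proof for a corrected self-adaptive dual ascent method with logarithmic-quadratic proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xu, Liu and Peng state that their self-adaptive dual ascent method with logarithmic-quadratic proximal (LQP) regularization converges on strongly convex quadratic programs. That theorem is false, and so is its two-block version: the method can cycle on a two-variable problem with a strictly positive solution. We correct the ratio in the step size test and limit the change between consecutive steps. A short proof then shows that the corrected method converges to a saddle point of the nonnegatively constrained problem whenever one exists. The proof covers every acceptance threshold $v\in(0,2)$, every proximal parameter and every LQP weight $\mu\in(0,1]$, with one or two blocks. Weights $\mu>1$ are covered when $\mu v<2$ and the step changes only by backtracking.

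**Keywords.** Dual ascent, LQP regularization, Self-adaptive step size, Convergence, Counterexample.

## 1. Introduction

This paper concerns the quadratic program

$$\min\{f(w)\mid Aw=b,\ w\in\mathcal X\},\qquad f(w)=\tfrac12w^TMw+q^Tw, \tag{1.1}$$

where $M$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$, and $\mathcal X\subseteq\mathbb R^n$ is closed and convex. Its Lagrange function is $L(w,z)=f(w)-z^T(Aw-b)$.

Uzawa's method [1], or dual ascent, alternates a minimization of $L$ in $w$ with a gradient step in $z$. A self-adaptive version with a relaxed step size condition appears in [11]. Adding a Euclidean proximal term gives the Arrow–Hurwicz scheme, whose convergence with constant steps under strong convexity was proved by He, You and Yuan [6]. The LQP term $d$ of Auslender, Teboulle and Ben-Tiba [2, 3], recalled in (2.1), also keeps the iterates positive. Yuan and Li [13] used it in a decomposition method.

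Shen, Xu, Liu and Peng [12] combine these ideas in the method DAMLQP. With $e^k=Aw^k-b$ and $r>0$, it starts from $w^0=\arg\min_{w\in\mathcal X}L(w,z^0)$ and iterates

$$z^{k+1}=z^k-\beta_ke^k,\qquad w^{k+1}=\arg\min_{w\in\mathcal X}\{L(w,z^{k+1})+r\,d(w,w^k)\}. \tag{1.2}$$

The step size is governed by the ratio

$$r_k=\frac{\beta_k(z^k-z^{k+1})^TA(w^k-w^{k+1})}{\|z^k-z^{k+1}\|^2}=1-\frac{(e^k)^Te^{k+1}}{\|e^k\|^2}, \tag{1.3}$$

and a step is rejected when $r_k$ exceeds a threshold $v\in(0,2)$. The main result [12, Theorem 3.1] asserts that, for $\mathcal X=\mathbb R^n$, the iterates converge to a solution of (1.1).

**This assertion is false, so it cannot be proved at its stated strength.** One difficulty is only a matter of formulation: positive iterates cannot approach a solution with a negative entry. The substantial error is the identity $\nabla f(w^{k+1})=A^Tz^{k+1}$ in [12, (3.13)], which omits the gradient of the LQP term. The proof also treats $\beta_k$ as a constant. We show that convergence can fail when the solution is strictly positive, even for arbitrarily small $r$.

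We therefore prove the theorem for a corrected method, in which $r_k$ is replaced by

$$\rho_k=\beta_k\,\frac{(e^k)^TAM^{-1}A^Te^k}{\|e^k\|^2} \tag{1.4}$$

and the change between consecutive steps is limited. If [12, (3.13)] were true, $r_k$ and $\rho_k$ would coincide. For small $r$, the limit on step changes can be chosen so that it never acts.

The proof expands $\|z^{k+1}-z^*\|^2$ once. The LQP inequality bounds the linear term, and the Cauchy–Schwarz inequality bounds the quadratic term. This replaces the block matrix calculations of [12], and the two-block case needs no separate analysis.

The ingredients have earlier sources. The expansion is the classical argument for Uzawa's method, used for example in [4]. The LQP inequality comes from [2, 3]. When $M$ is a multiple of the identity, $\rho_k=1$ is the dynamic step size of Lorenz, Schöpfer and Wenger [9]. Limits on the variation of steps are familiar from adaptive primal-dual methods [5, 10]. Our contributions are the counterexamples and the combination of these tools into a proof for the adaptive LQP method.

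Section 2 gives the assumptions and the LQP inequality. Section 3 contains the corrected method and its convergence proof. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\|x\|_Q^2=x^TQx$ and read vector inequalities componentwise.

### 2.1. The logarithmic-quadratic proximal regularization

Fix a weight $\mu>0$ and a positive definite diagonal matrix $R$. For $s>0$, let

$$d_R(w,s)=\sum_{i=1}^nR_{ii}\Big[\tfrac12(w_i-s_i)^2+\mu\Big(s_i^2\log\frac{s_i}{w_i}+w_is_i-s_i^2\Big)\Big] \tag{2.1}$$

if $w>0$, and $d_R(w,s)=+\infty$ otherwise. The term $r\,d$ in (1.2) is the case $R=rI$. The gradient in $w$ is $R\varphi(w,s)$, where

$$\varphi(w,s)_i=(w_i-s_i)\Big(1+\mu\frac{s_i}{w_i}\Big).$$

**Lemma 1** (cf. [2, 3]). For $w,s>0$ and $u\ge0$,

$$2(w-u)^TR\varphi(w,s)\ge(1+\mu)\big(\|w-u\|_R^2-\|s-u\|_R^2\big)+(1-\mu)\|w-s\|_R^2 .$$

*Proof.* The left side minus the right side equals $2\mu\sum_iR_{ii}u_i(w_i-s_i)^2/w_i\ge0$. □

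### 2.2. Standing assumptions

Because the LQP term enforces positivity, the problem that the method addresses is

$$\min\{f(w)\mid Aw=b,\ w\in\mathcal X_+\},\qquad \mathcal X_+=\mathcal X\cap\mathbb R^n_+. \tag{2.2}$$

It has the same solution as (1.1) whenever the solution of (1.1) is nonnegative. We assume that $\mathcal X$ contains a strictly positive point and that (2.2) has a saddle point, that is, a pair $(w^*,z^*)\in\mathcal X_+\times\mathbb R^m$ with

$$Aw^*=b,\qquad (u-w^*)^T\big(\nabla f(w^*)-A^Tz^*\big)\ge0\quad\forall u\in\mathcal X_+. \tag{2.3}$$

For $\mathcal X=\mathbb R^n$ or $\mathbb R^n_+$ all constraints are linear, so these assumptions just say that (2.2) is feasible.

## 3. The Corrected Self-Adaptive Dual Ascent Method with LQP Regularization

### 3.1. The method and its convergence

**Algorithm 1.** Corrected DAMLQP for (2.2).

**Step 0.** Choose $z^0\in\mathbb R^m$, a strictly positive $w^0\in\mathcal X$, steps $\beta_0,\beta_{\min}>0$, thresholds $0<\tau<v<2$, and $\eta\in(0,1)$. Choose $\kappa\ge1$ such that

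$$H:=(2-v)M-(\kappa-1)(1+\mu)R\succ0. \tag{3.1}$$

Set $k=0$.

**Step 1.** Compute $e^k=Aw^k-b$ and the ratio $\rho_k$ in (1.4). If $e^k=0$, put $\rho_k=v$.

**Step 2.**

- (a) If $\rho_k>v$, replace $\beta_k$ by $\eta\beta_k\min\{1,1/\rho_k\}$ and return to Step 1.
- (b) If $\rho_k<\tau$, put $\beta'=\max\{\beta_{\min},\eta\beta_k/\rho_k\}$.
- (c) If $\tau\le\rho_k\le v$, put $\beta'=\max\{\beta_{\min},\beta_k\}$.

**Step 3.** Compute

$$z^{k+1}=z^k-\beta_ke^k,\qquad w^{k+1}=\arg\min_{w\in\mathcal X}\{L(w,z^{k+1})+d_R(w,w^k)\}.$$

Let $\beta_{k+1}$ be the point of $[\beta_k/\kappa,\kappa\beta_k]$ nearest to $\beta'$. Increase $k$ by one and return to Step 1.

**Remark 3.1.** (1) For every $R$, $\mu$ and $v$, condition (3.1) holds with $\kappa=1$ and with all $\kappa>1$ close enough to $1$. Selecting $\kappa>1$ requires a lower bound on $M$.

(2) As in [12], $\beta_0$ is arbitrary and $\|A^TA\|$ is not needed. The new ratio costs one linear solve with $M$ per iteration, and no subproblem is solved for a rejected step.

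The objective in Step 3 is closed, strongly convex, and finite exactly for $w>0$. Hence $w^{k+1}$ exists, is unique and is strictly positive. Also $\rho_k>0$, because $e^k$ lies in the range of $A$.

From now on $\beta_k$ denotes the accepted step. Given any saddle point, we put $x^k=w^k-w^*$ and $y^k=z^k-z^*$, so that $e^k=Ax^k$.

**Lemma 2.** Each iteration rejects finitely many steps. Moreover, $\inf_k\beta_k>0$, $\beta_{k+1}\le\kappa\beta_k$, and

$$\beta_k\|e^k\|^2\le v\|x^k\|_M^2. \tag{3.2}$$

*Proof.* Fix $\Lambda>\|AM^{-1}A^T\|$. A trial step $\beta$ is rejected only if $\beta>v/\Lambda$, and its replacement lies between $\eta\min\{v,1\}/\Lambda$ and $\eta\beta$. So backtracking terminates. The first trial of the next iteration lies between $\min\{\beta_{\min},\beta_k\}$ and $\kappa\beta_k$. Both bounds on the steps follow. Finally, by the Cauchy–Schwarz inequality,

$$\beta_k\|e^k\|^4=\beta_k\big((A^Te^k)^Tx^k\big)^2\le\beta_k\|A^Te^k\|_{M^{-1}}^2\|x^k\|_M^2=\rho_k\|e^k\|^2\|x^k\|_M^2,$$

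and $\rho_k\le v$. □

**Lemma 3.** Let $V_k=\|y^k\|^2+(1+\mu)\beta_k\|x^{k-1}\|_R^2$. For $k\ge1$,

$$V_{k+1}\le V_k-\beta_k\|x^k\|_H^2-(1-\mu)\beta_k\|w^k-w^{k-1}\|_R^2. \tag{3.3}$$

*Proof.* The optimality condition for $w^k$ is

$$(u-w^k)^T\big(\nabla f(w^k)-A^Tz^k\big)\ge(w^k-u)^TR\varphi(w^k,w^{k-1})\quad\forall u\in\mathcal X. \tag{3.4}$$

Adding (3.4) with $u=w^*$ to (2.3) with $u=w^k$ gives

$$(y^k)^Te^k\ge\|x^k\|_M^2+(x^k)^TR\varphi(w^k,w^{k-1}).$$

Together with (3.2), this yields

$$\begin{aligned}\|y^{k+1}\|^2&=\|y^k\|^2-2\beta_k(y^k)^Te^k+\beta_k^2\|e^k\|^2\\&\le\|y^k\|^2-(2-v)\beta_k\|x^k\|_M^2-2\beta_k(x^k)^TR\varphi(w^k,w^{k-1}).\end{aligned}$$

Apply Lemma 1 with $u=w^*$ to the last term, and add the inequality $(1+\mu)\beta_{k+1}\|x^k\|_R^2\le(1+\mu)\kappa\beta_k\|x^k\|_R^2$. The result is (3.3). □

**Theorem 3.1.** Let the assumptions of Section 2.2 hold, and let $0<\mu\le1$. Then the sequence $(w^k,z^k)$ generated by Algorithm 1 converges to a saddle point of (2.2). In particular, $w^k$ converges to the solution of (1.1) if that solution is nonnegative.

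*Proof.* By (3.3), $V_k$ is nonincreasing and $\sum_k\beta_k\|x^k\|_H^2<\infty$. Thus $z^k$ is bounded and, since $\inf_k\beta_k>0$, we have $w^k\to w^*$.

Let $\bar z$ be a cluster point of $z^k$. For fixed $u\in\mathcal X_+$, Lemma 1 bounds the right side of (3.4) below by a quantity tending to zero. Passing to the limit along a subsequence shows that $(w^*,\bar z)$ satisfies (2.3).

We may therefore take $z^*=\bar z$ in $V_k$. Since $\beta_k\|x^{k-1}\|_R^2\le\kappa\beta_{k-1}\|x^{k-1}\|_R^2\to0$, the nonincreasing sequence $V_k$ has a subsequence tending to zero. Hence $V_k\to0$ and $z^k\to\bar z$. □

**Remark 3.2.** For small $r$, the ratio is the only change needed. Suppose $A\ne0$, and let $\lambda$ be the least positive eigenvalue of $AM^{-1}A^T$. In Step 2(b) we have $\eta\beta_k/\rho_k\le\eta/\lambda$. With the proof of Lemma 2, this places all steps and all values $\beta'$ in an interval $[\underline\beta,\overline\beta]\subset(0,\infty)$ independent of $R$ and $\kappa$. For $\kappa=\overline\beta/\underline\beta$, Step 3 always selects $\beta'$, and (3.1) holds for $R=rI$ once $r$ is small enough.

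### 3.2. The extension to two blocks

Consider

$$\min\{f(w)+g(u)\mid Aw+Bu=b,\ w\in\mathcal X_+,\ u\in\mathcal Y_+\}, \tag{3.5}$$

where $g(u)=\frac12u^TNu+p^Tu$, $N\succ0$, and $\mathcal Y$ is closed and convex. Let $r,s>0$ be the proximal parameters of the two blocks.

**Algorithm 2.** Apply Algorithm 1 to the variable $(w,u)\in\mathcal X\times\mathcal Y$, with Hessian $\operatorname{diag}(M,N)$, constraint matrix $(A\ \ B)$ and $R=\operatorname{diag}(rI,sI)$.

Both the Lagrange function and $d_R$ are separable in $(w,u)$, so Step 3 splits into exactly the two subproblems of [12, (3.32)].

**Theorem 3.2.** Suppose that $\mathcal X\times\mathcal Y$ contains a strictly positive point, that (3.5) has a saddle point, and that $0<\mu\le1$. Then Algorithm 2 converges to a saddle point of (3.5).

*Proof.* This is Theorem 3.1 for the stacked variable. □

### 3.3. Weights larger than one

The experiments in [12] use $\mu\le0.003$, but the definition of the LQP term there permits $\mu>1$. One more estimate handles such weights, under additional restrictions.

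**Theorem 3.3.** Theorems 3.1 and 3.2 also hold for $\mu>1$, provided that $\kappa=1$ and $\mu v<2$.

*Proof.* With $\kappa=1$ the step changes only in Step 2(a), where it is multiplied by at most $\eta$. By Lemma 2 it is eventually a constant $\beta$, and we consider only large $k$.

Put $\ell_k=L(w^{k-1},z^k)-f(w^*)$. Convexity, (3.4) with $u=w^{k-1}$, and the formula for $\varphi$ give

$$\|w^k-w^{k-1}\|_R^2\le L(w^{k-1},z^k)-L(w^k,z^k)=\ell_k-\ell_{k+1}+\beta\|e^k\|^2.$$

By (3.2) and (3.3), the sequence $W_k=V_k+(\mu-1)\beta\ell_k$ therefore satisfies

$$W_{k+1}\le W_k-(2-\mu v)\beta\|x^k\|_M^2.$$

By (2.3) and (3.2),

$$\ell_k\ge\tfrac12\|x^{k-1}\|_M^2-(y^k)^Te^{k-1}\ge-\frac{v}{2\beta}\|y^k\|^2.$$

Thus $W_k\ge\big(1-(\mu-1)v/2\big)\|y^k\|^2$, and the coefficient is positive. It follows that $z^k$ is bounded, $w^k\to w^*$ and $\ell_k\to0$. The last two paragraphs of the proof of Theorem 3.1 now apply with $W_k$ in place of $V_k$. □

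## 4. Counterexamples for the Original Methods

The method of [12] consists of (1.2) and Step 2 above, with $r_k$ in place of $\rho_k$, $\tau=\mu$ and $\beta_{k+1}=\beta'$. Its printed form has two apparent misprints.

- Formula (3.2) of [12] omits the matrix $A$, which is present in Lemma 2 there. Our examples have $A=I$, so this is immaterial.
- Its Step 2(b) reads $r_k<v$, which overlaps with case (c). We read $r_k<\mu$, as in Algorithm 2 of [12]. The first example works under either reading.

In both examples the solution is strictly positive, and $\mathcal X$ may be $\mathbb R^2$ or $\mathbb R^2_+$.

### 4.1. An exact cycle

Lessard, Recht and Packard [7] used a cycle of length three to show that the heavy-ball method can fail. The same kind of obstruction occurs here.

**Proposition 4.1.** Theorems 3.1 and 3.2 of [12] are false.

*Proof.* Take

$$A=I,\qquad b=\begin{pmatrix}4\\7\end{pmatrix},\qquad M=\begin{pmatrix}23&14\\14&26\end{pmatrix}\succ0,\qquad q=-Mb,$$

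so that $w^*=b$ and $z^*=0$. Choose

$$r=12,\quad\mu=\tfrac23,\quad v=1.9,\quad\eta=\tfrac12,\quad\beta_0=69,\quad\beta_{\min}=90,\quad z^0=(36,-48).$$

The initial point is determined by $Me^0=z^0$. For $k\ge1$, the iterate $w^k$ is the unique positive solution of $Me^k+12\varphi(w^k,w^{k-1})=z^k$. These equations and $z^{k+1}=z^k-\beta_ke^k$ can be checked directly in Table 1.

**Table 1.** A periodic run of the original method.

| $k$ | $w^k$ | $e^k$ | $Me^k$ | $12\varphi(w^k,w^{k-1})$ | $z^k$ | $\beta_k$ | $r_k$ |
|---|---|---|---|---|---|---|---|
| 0 | $(8,3)$ | $(4,-4)$ | $(36,-48)$ | – | $(36,-48)$ | 69 | $15/8$ |
| 1 | $(2,12)$ | $(-2,5)$ | $(24,102)$ | $(-264,126)$ | $(-240,228)$ | 90 | $30/29$ |
| 2 | $(2,6)$ | $(-2,-1)$ | $(-60,-54)$ | $(0,-168)$ | $(-60,-222)$ | 90 | $9/5$ |
| 3 | $(8,3)$ | $(4,-4)$ | $(36,-48)$ | $(84,-84)$ | $(120,-132)$ | 90 | $15/8$ |
| 4 | $(2,12)$ | $(-2,5)$ | $(24,102)$ | $(-264,126)$ | $(-240,228)$ | 90 | $30/29$ |

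Every $r_k$ lies in $(1,v)$. No step is rejected, and both rules (b) and (c) would give $\beta_{k+1}=90$. The state $(w^k,z^k,\beta_k)$ is the same at $k=4$ as at $k=1$, so the run cycles forever.

For two blocks, take $g=f$, $B=I$, $s=r$ and right-hand side $2b$, and halve $\beta_0$, $\beta_{\min}$ and $v$. Then $u^k=w^k$, and $(w^k,z^k)$ follows Table 1. Indeed, the two ratios in [12, (3.33)] both take the values $15/16$, $15/29$, $9/10$ in turn. These lie in $(\eta,0.95)$, so every step is accepted and every step after the first equals $45$. □

### 4.2. Failure with small parameters

The failure does not depend on large values of $r$, $\mu$ or $\beta_{\min}$. The next proof uses the nested interval argument of Li and Yorke [8].

**Proposition 4.2.** Let $f(w)=\frac12\|w\|^2$, $A=I$ and $b=(1,1)$. Let $0<\mu\le1$, $1.9<v<2$ and $0<\beta_{\min}\le\beta_0=4$. For every sufficiently small $r>0$, there is a starting point from which the original method does not converge.

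*Proof.* First run (1.2) with $\beta_k\equiv4$. The coordinates decouple, so consider one of them, with $w^0=z^0>0$. Then $w^k$ is the positive root of

$$(1+r)w^2-\big(z^k+r(1-\mu)w^{k-1}\big)w-r\mu(w^{k-1})^2=0.$$

Fix $0<\varepsilon\le1/8$. By the root formula, for all small $r$ we have $|w^k-\max\{z^k,0\}|\le\varepsilon/4$ whenever $|z^k|\le4$ and $0<w^{k-1}\le4$.

Let $I_0,I_1,I_2$ be the closed intervals with centres $\frac12,\frac52,-\frac72$ and radii $\varepsilon,2\varepsilon,4\varepsilon$, with indices read modulo $3$. As long as $z^0,\dots,z^k$ lie in their union, induction gives $w^k\le4$ and

$$|z^{k+1}-T(z^k)|\le\varepsilon,\qquad T(z)=z+4-4\max\{z,0\}.$$

The map $T$ permutes the centres cyclically and has slopes $-3,-3,1$ on the three intervals. Hence $T(I_j)$ extends beyond $I_{j+1}$ by at least $\varepsilon$ at both ends.

Fix $j\in\{0,1\}$ and put $J_0=I_j$. Suppose that $J_0\supseteq\dots\supseteq J_k$ are compact intervals such that the continuous map $z^0\mapsto z^i$ sends $J_i$ onto $I_{j+i}$ for each $i\le k$. By the intermediate value theorem, the image of $J_k$ under $z^0\mapsto z^{k+1}$ contains $I_{j+k+1}$. So some compact subinterval $J_{k+1}$ is mapped onto $I_{j+k+1}$. Any $z^0\in\bigcap_kJ_k$ then has $z^k\in I_{j+k}$ for all $k$.

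Use $j=0$ in the first coordinate and $j=1$ in the second. The residuals $e^k$ are then within $3\varepsilon$, componentwise, of

$$(-\tfrac12,\tfrac32),\qquad(\tfrac32,-1),\qquad(-1,-\tfrac12)$$

in turn. At these vectors, (1.3) takes the values $19/10$, $17/13$ and $6/5$. If $\varepsilon$ was chosen small enough, all $r_k$ lie in $(\mu,v)$. The original method then keeps $\beta_k=4$ and generates this nonconvergent sequence. □

## 5. Conclusion

The step size test of [12] does not guarantee convergence. Replacing its ratio by (1.4) and limiting the change between steps gives a method that converges for $0<\mu\le1$, with the full range $0<v<2$ and arbitrary proximal parameters. The proof rests on the single descent inequality (3.3) and covers both one and two blocks. We have not determined whether the limit on step changes is necessary for large $r$, or whether the additional restrictions in Theorem 3.3 can be removed.
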